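# Sharp Thresholds for Local Community Recovery on a Randomly Growing Network

Claude

*Autonomous unpublished manuscript*

## Abstract

In the planted forest model, each of $K$ communities grows as a preferential attachment tree with offset $\alpha$, and the trees are overlaid with an Erdős–Rényi graph of edge probability $\theta$. Wang and Xu (2026) showed that, under moderate noise, any fixed number $L$ of the earliest nodes of each community can be clustered without error. They left open how fast $L$ may grow. We answer this question for every $\alpha>-1$ and $\theta\gtrsim 1/n$. Exact recovery has its threshold at $L=n^{\kappa+o(1)}$ for an explicit exponent $\kappa$, which equals $1/2$ when the average degree is bounded. For growing $L$, a vanishing error rate is attainable if and only if $L=o(L_*)$, where $L_*=n/\{\lambda+(\lambda\log\lambda)^{1+\alpha/2}\}$ and $\lambda=2+n\theta$. Both thresholds are reached in nearly linear time, and the matching lower bounds hold for all estimators.

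## 1 Introduction

When a network forms by growth, its nodes are not equally easy to cluster. Early nodes become hubs, while late nodes are tied to their community by very few edges. It is therefore natural to ask how far into the history of the network the communities can be recovered.

Wang and Xu (2026) study this question in the planted forest model. They prove that consistent recovery of all $n$ labels is impossible when $\theta\gtrsim1/n$. Their main positive result, Theorem 2 of their paper, shows that their SPAR algorithm labels the first $L$ nodes of each tree correctly, for fixed $L$ and $\theta\le C_0n^{-\frac{1+\alpha}{2+\alpha}-\delta}$. A diagonal argument lets $L$ diverge but gives no rate. Nearly the whole range between bounded $L$ and $L=n$ was thus undecided.

Our first contribution is the optimal exponent of $L$ for exact recovery. In sparse networks, the first $n^{1/2-\varepsilon}$ nodes of every community can be labelled without error, and the first $n^{1/2+\varepsilon}$ cannot. For $\alpha\le0$ the threshold is $\theta^{-1/2}$ up to a factor $n^{o(1)}$. For $\alpha>0$ a second phase appears, caused by early nodes whose ancestors have unusually small degrees.

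Our second contribution is a necessary and sufficient condition, $L=o(L_*)$, for labelling all but a vanishing fraction of these nodes. Neither result needs the noise bound of Wang and Xu.

Section 2 describes the model and states the impossibility theorem. Section 3 gives the algorithms, Section 4 their guarantees, and Section 5 some remaining questions. The proofs are in the supplementary material.

### 1.1 Literature Review

The model goes back to Crane and Xu (2024). From Wang and Xu (2026) we take the local error criterion, the plan of finding anchors and then propagating labels, and the idea of exchanging a tree edge with a noise edge in the lower bound. Hajek and Sankagiri (2019) and Wang and Wang (2026) treat a different model, in which attachment probabilities depend on the labels. The latter recover hubs exactly from the degrees of their neighbors, assuming that the communities have distinct degree profiles. In a planted forest all communities follow the same growth rule.

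Other work concerns special nodes in noisy trees. Devroye, Lugosi and Maitra (2026) and Bhamidi and Sakanaveeti (2026) study root finding under uniform attachment. Shen and Kolaczyk (2026) show that a fixed number of top preferential attachment hubs remain identifiable when $\theta=o(n^{-\alpha/(2+\alpha)}/\log n)$. Like them, we compare degrees with the fluctuations of the noise rather than with its mean.

Our lower bound uses the second moment method for planted subgraphs; see Massoulié, Stephan and Towsley (2019) for planted trees. The trees that we must hide can be large enough to be detected, so this method alone does not suffice. We supplement it with a recursion for the expected $\ell_2$ norm of a posterior (Lemma 3). This quantity is a form of the order-two information of Sibson (1969). Hou and Liu (2026) also use Sibson's information in recovery lower bounds.

## 2 Model and Problem Formulation

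### 2.1 Notation

We fix $\alpha>-1$ and $K\ge2$, and assume throughout that $n\theta$ is bounded away from zero. Put
$$
b=1+\alpha,\qquad \rho=2+\alpha,\qquad \beta=1/\rho,\qquad \lambda=2+n\theta\asymp n\theta .
$$
The letters $c,C$ denote positive constants, independent of $n$, that may change between occurrences. "With high probability" (w.h.p.) means with probability tending to one.

### 2.2 Planted Forest Model

**Definition 1.** An affine preferential attachment tree starts from two adjacent nodes, its *founders*. Each later node chooses an existing node as its parent, with probability proportional to degree plus $\alpha$.

In the *planted forest* (PF) model, the labels $\ell:V_n\to[K]$ and the arrival ordering $\pi:[n]\to V_n$ are unknown parameters. Each community carries an independent tree of this kind, and $\boldsymbol F_n$ is their union. We observe the union $\boldsymbol G_n$ of $\boldsymbol F_n$ and an independent Erdős–Rényi graph with edge probability $\theta$.

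**Definition 2.** In the *random community* (RC-PF) model, the forest starts from $K$ pairs of founders. Each later node chooses its parent from the whole forest by the same rule and inherits its label. The ordering $\pi$ is uniformly random, and noise is added as before.

We write $d_v$ for the degree of $v$ in $\boldsymbol F_n$ and $\deg(v)$ for its degree in $\boldsymbol G_n$. Founders have no parent. We write $v\prec u$ if $v$ is a strict ancestor of $u$. The *family* $\mathrm{fam}(u)$ consists of $u$ and its descendants.

We use the standard continuous-time construction of these trees (see Rudas, Tóth and Valkó, 2007), in which a node with $k$ children gives birth at rate $k+b$. We recall four facts.

- **(F1)** Equivalently, each node $v$ has an independent weight $\Gamma_v\sim\mathrm{Gamma}(b,1)$ and gives birth as a Poisson process with intensity $\Gamma_ve^s$ at age $s$. Its degree at age $s$ thus has $p$-th moment at most $C_pe^{ps}$.
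- **(F2)** By convolution, generation $h\ge1$ of a family has mean birth intensity $b^he^ss^{h-1}/(h-1)!$ at age $s$. The sum over $h$ is $be^{\rho s}$.
- **(F3)** The total birth rate $Y(t)$ jumps by $\rho$ at rate $Y(t)$. Hence $e^{-\rho t}Y(t)$ is a martingale with variance at most $\rho Y(0)$. Its almost sure limit is Gamma distributed, and so positive.
- **(F4)** The fraction of childless nodes in a tree converges in probability to a positive constant (Rudas, Tóth and Valkó, 2007).

By (F3), the community proportions in the RC-PF model have positive limits.

### 2.3 Community Detection Problem

Let $V^L$ contain the first $L$ nodes of each community, or the whole community if it is smaller. The local error of an estimator $\hat\ell$ is
$$
\mathrm{err}_L(\hat\ell)=\min_\sigma\,\bigl|\{u\in V^L:\hat\ell(u)\ne\sigma(\ell(u))\}\bigr|,
$$
where $\sigma$ ranges over permutations of $[K]$. Recovery is *exact* if $\mathrm{err}_L=0$ w.h.p. It is *consistent* if $\mathbb E\,\mathrm{err}_L=o(L)$.

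The threshold for consistent recovery will be
$$
L_*=\frac{n}{\lambda+(\lambda\log\lambda)^{\rho/2}}. \tag{1}
$$
For exact recovery we suppose that
$$
\lambda=n^{a+o(1)},\qquad 0\le a<\min\{1,2\beta\}. \tag{2}
$$
These are precisely the exponents $a$ for which $L_*$ grows polynomially. With $m=1-a\rho/2$, define
$$
\kappa=\min_{j\ge0}\kappa_j,\qquad 
\kappa_j=\max\Bigl\{\frac{jm}{j+1},\ \frac{j(m-a)+1-a}{j+2}\Bigr\}. \tag{3}
$$
Here $\kappa_0=(1-a)/2$ and $\kappa_j\to m$. If $a>0$ then $\kappa_j<m$ for large $j$, and if $a=0$ then $\kappa=\kappa_0=1/2$. So the minimum is attained and $0<\kappa<m$.

**Theorem 1.** *Let $\boldsymbol G_n$ follow the RC-PF model, and let $L\to\infty$ with $L\le n$.*

*(i) If $\liminf L/L_*>0$, then $\displaystyle\liminf_{n\to\infty}\,\inf_{\hat\ell}\,\mathbb E\,\mathrm{err}_L(\hat\ell)/L>0$.*

*(ii) If (2) holds and $L\ge n^\xi$ for some $\xi>\kappa$, then $\sup_{\hat\ell}\mathbb P(\mathrm{err}_L(\hat\ell)=0)\to0$. The same conclusion holds whenever $L^2\theta\to\infty$.*

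The case $L=n$ of part (i) corresponds to the impossibility theorem of Wang and Xu.

**Remark 1.** The proof follows this outline. Call a node hidden if its forest degree is at most about $\sqrt\lambda$. A close ancestor of a node arriving near time $L$ is hidden with probability about $L/n^m$. So about $N=L(L/n^m)^j$ early nodes have their $j$ nearest ancestors hidden. From each such node, the noise creates on average $L\theta\lambda^j$ paths of length $j+1$ to early nodes of another tree. We show that such a path cannot be told apart from the true line of ancestors. Exact recovery then fails once both $N$ and $NL\theta\lambda^j$ are large. These two conditions give the two entries of $\kappa_j$.

### 2.4 Overview of Recovery Guarantees

Theorems 2 and 3 match both parts of Theorem 1. The table lists some cases of the resulting thresholds for $L$.

| Regime | Exact recovery, up to $n^{o(1)}$ | Consistent recovery, up to constants |
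|---|---|---|
| $\theta\asymp1/n$, any $\alpha$ | $n^{1/2}$ | $n$ |
| $\alpha<0$ | $\theta^{-1/2}$ | $1/\theta$ |
| $\alpha=0$ | $\theta^{-1/2}$ | $1/(\theta\log\lambda)$ |
| $\alpha=2$ | $n^{\min\{(1-a)/2,\,(2-4a)/3\}}$ | $n/(\lambda\log\lambda)^2$ |

The second entry of $\kappa_j$ is a weighted mean of $m-a$ and $(1-a)/2$. It follows that $\kappa=(1-a)/2$ exactly when $\alpha\le0$ or $a\le1/(3+\alpha)$. The noise bound of Wang and Xu corresponds to $a<1/(2+\alpha)$, so both phases already occur in their range for every $\alpha>0$.

## 3 A Two-Stage Algorithm

### 3.1 Stage I: Anchors

The first stage is the degree thresholding rule from the supplement of Wang and Xu, with a centered threshold.

**Algorithm 1 (Anchors).** Put $\tau=(n/L_*^{1/3})^\beta$ and keep the nodes with $\deg(v)\ge\lambda+\tau$. Among the components of the induced subgraph, select the $K$ with the largest maximum value of $\deg$, and label them $1,\dots,K$. Their nodes are the *anchors*.

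### 3.2 Stage II: Anchor-based Recovery

Ancestors of early nodes tend to have high degree. Both of our rules therefore favor paths through high-degree nodes.

**Algorithm 2 (Weighted distance).** Given $L$, set
$$
\Delta=\frac{(n/L)^\beta}{\log n},\qquad \Delta_0=\sqrt\lambda\,\log^2n,\qquad \hat d_v=\max\{\deg(v)-\lambda,\Delta_0\},
$$
and let $\mathrm{cost}(v)=\max\{1,\Delta/\hat d_v\}$. A path $v_0,\dots,v_k$ from an anchor $v_0$ costs $\prod_{i<k}\mathrm{cost}(v_i)$. Use Dijkstra's algorithm to compute a forest of cheapest paths rooted at the anchors. Give each node the label of its root.

**Algorithm 3 (Flooding).** Initially only the anchors are labelled and no node is processed. Repeatedly take a labelled, unprocessed node with the largest $\deg$. Give its label to its unlabelled neighbors and mark it processed.

Algorithm 3 is the marker-based watershed of image segmentation (Meyer and Beucher, 1990), applied to degrees. Ties, unreached nodes and failures of Stage I are handled arbitrarily. Each algorithm runs in time $O((n+|E(\boldsymbol G_n)|)\log n)$.

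## 4 Theoretical Analysis

We keep the balance condition of Wang and Xu.

**Assumption 1.** For some constant $H$, every community has at least $n/H$ nodes.

**Theorem 2.** *Let $\boldsymbol G_n$ follow the PF model under Assumption 1 and (2). Let $L=\lfloor n^\xi\rfloor$ with $0<\xi<\kappa$. Then the output of Algorithms 1 and 2 satisfies $\mathrm{err}_L(\hat\ell)=0$ w.h.p.*

The guarantee extends to a set that can be read off from the graph.

**Corollary 1.** *In the setting of Theorem 2, fix $g>\beta(1-\xi)$. Then w.h.p. all nodes with $\deg(v)\ge\lambda+n^g$ are labelled correctly, up to one permutation of the labels.*

For $\alpha=0$ and $\theta\asymp1/n$, this covers all degrees above $n^{1/4+\varepsilon}$. The corollary of Wang and Xu covers degrees of order $n^{1/2}$.

**Theorem 3.** *Let $\boldsymbol G_n$ follow the PF model under Assumption 1, and let $1\le L=o(L_*)$. Then the output of Algorithms 1 and 3 satisfies $\mathbb E\,\mathrm{err}_L(\hat\ell)=o(L)$.*

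The upper and lower bounds meet in a single model.

**Corollary 2.** *In the RC-PF model with $L\to\infty$ and $L\le n$, consistent recovery is possible if and only if $L=o(L_*)$. Under (2), exact recovery with $L=\lfloor n^\xi\rfloor$ is possible for $0<\xi<\kappa$ and impossible for $\xi>\kappa$.*

**Remark 2.** Wang and Xu conjectured that their noise bound, $a<\beta$, is tight. Theorem 2 shows that polynomially many nodes can be recovered exactly throughout the larger range $a<\min\{1,2\beta\}$.

**Remark 3.** The value of $\theta$ need not be known. In both theorems $\theta\to0$, so the average degree of $\boldsymbol G_n$ is $\lambda+o_p(1)$. Substituting it for $\lambda$ preserves Lemma 6 and estimate (S5) below, which are the only places where the algorithms' use of $\lambda$ matters.

## 5 Discussion

We have located both recovery thresholds for the early nodes of a planted forest. The threshold for consistent recovery is sharp up to constants, while the one for exact recovery is sharp only in the exponent. It would be interesting to decide when $L=o(\theta^{-1/2})$ suffices for exact recovery. We also do not know whether any estimator beats a trivial guess when $L/L_*\to\infty$. Finally, our results concern arrival time and degree. The corresponding thresholds for the layers around the roots remain to be found.

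## References

- Bhamidi, S. and Sakanaveeti, A. (2026). Subcritical percolation and network archaeology on random recursive tree substrate networks. arXiv:2607.21428.
- Crane, H. and Xu, M. (2024). Root and community inference on the latent growth process of a network. *J. R. Stat. Soc. B* 86, 825–865.
- Devroye, L., Lugosi, G. and Maitra, N. (2026). Finding Adam in noisy trees. arXiv:2607.18201.
- Hajek, B. and Sankagiri, S. (2019). Community recovery in a preferential attachment graph. *IEEE Trans. Inform. Theory* 65, 6853–6874.
- Hou, Z. and Liu, J. (2026). Recovery thresholds for hidden weighted sparse graphs. arXiv:2606.14335.
- Massoulié, L., Stephan, L. and Towsley, D. (2019). Planting trees in graphs, and finding them back. *COLT*. arXiv:1811.01800.
- Meyer, F. and Beucher, S. (1990). Morphological segmentation. *J. Visual Commun. Image Represent.* 1, 21–46.
- Rudas, A., Tóth, B. and Valkó, B. (2007). Random trees and general branching processes. *Random Structures Algorithms* 31, 186–202.
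- Shen, H. and Kolaczyk, E. D. (2026). Consistent identification of top-$K$ nodes in noisy networks. arXiv:2605.24734.
- Sibson, R. (1969). Information radius. *Z. Wahrsch. Verw. Gebiete* 14, 149–160.
- Wang, J. and Xu, M. (2026). Community detection on a randomly growing network. arXiv:2606.07447.
- Wang, Y. and Wang, J. (2026). Consistent hub community detection in ultra-sparse preferential-attachment networks. arXiv:2612.30402.

# Supplementary Material

## S1 Proofs for Section 2

We identify nodes with their arrival times, so that $[L]\subset V^L$. The estimator sees the graph after each node $v$ has been given the random *name* $\pi_v$. We write $\hat\ell(v)$ for $\hat\ell(\pi_v)$.

Fix integers $j\ge0$ and $r\ge1$ and a small $\eta>0$. Then fix $\epsilon\in(0,1/6)$, sufficiently small in terms of these. Whenever $j\ge1$ we assume $\lambda\to\infty$.

**Sites.** For $k=1,2$, let $A_k$ be the first $\lfloor\eta L\rfloor$ nodes of tree $k$ that are present and childless at time $\lfloor L/2\rfloor$. Put $A=A_1\cup A_2$.

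Consider a line of descent $u_j,\dots,u_0$, where $u_j$ is a child of some $u_{j+1}\in A$, each $u_{i-1}$ is a child of $u_i$, and $u_0\le L$. Its *side trees* are $S^i=\mathrm{fam}(u_i)\setminus\mathrm{fam}(u_{i-1})$ for $1\le i\le j$. The line is a *site* if each side tree satisfies
$$
\sum_{v\in S^i}2^{h(v)}d_v^{\gamma}\le(\epsilon^2\lambda\log\lambda)^{\gamma/2},\qquad \gamma=3b+1, \tag{S1}
$$
where $h(v)$ is the depth of $v$ below $u_i$. Among sites with the same $u_j$ we keep only the one with the smallest $u_0$. Distinct sites then lie in disjoint families.

Given a reference node $o\in A_1$, a site is *missed* if exactly one of the statements $\hat\ell(u_0)=\hat\ell(o)$ and $\ell(u_0)=1$ is true. In that case $u_0$ or $o$ is misclassified under every permutation of the labels.

**Conditioning.** Let $U$ be the set of nodes that are present and childless at time $\lfloor n/2\rfloor$ and lie outside the families of $A$. Let $W_0$ be the set of children of $U$ that are childless at time $n$. If $j=0$, take $U=W_0=\emptyset$ instead.

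Record the parent of every node, except that for children of $A$ or $U$ we record only "in $A$" or "in $U$". This record determines $A$, $U$, $W_0$, the sites and their side trees. The probability of a history is proportional to
$$
\prod_vb(b+1)\cdots(b+d_v-2).
$$
Given the record, the missing parents therefore form two independent Pólya urn sequences. So there are independent $\mathrm{Dirichlet}(b,\dots,b)$ vectors $\mu$ on $A$ and $\mu'$ on $U$, given which these parents are independent draws from $\mu$ and $\mu'$. Let $\mathcal G$ be generated by the record, $\mu$ and $\mu'$. Finally, put
$$
N_*=L\min\{1,L(\lambda\log\lambda)^{\rho/2}/n\}^j .
$$

**Proof of Theorem 1.** (i) Passing to a subsequence, we may assume that $L\theta\ge c$ or that $L\theta\to0$. In the first case take $j=0$. In the second, $\theta L_*\to0$, which forces $\lambda\to\infty$ and $L\ge cn/(\lambda\log\lambda)^{\rho/2}$. We then take $j=\lceil\rho\rceil$. In both cases $N_*\asymp L$ and $L\theta\lambda^{(1-3\epsilon)j}\ge c$.

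Take $r=1$, and choose $\eta$ so that the event $\Omega$ of Lemma 1 has probability at least $1/2$. On $\Omega$ there are at least $cL^2$ pairs consisting of a site and a reference node. By Lemma 2(i), each pair gives a miss with conditional probability at least $c$. A misclassified node belongs to at most $L$ such pairs. Hence $\mathbb E\,\mathrm{err}_L\ge cL$.

(ii) Since $\mathrm{err}_L$ is nondecreasing in $L$, we may take $L=\lfloor n^\xi\rfloor$ with $\kappa<\xi<m$. Choose $j$ with $\kappa_j=\kappa$, taking $j=0$ if $a=0$. Then $N_*=n^{\xi-j(m-\xi)+o(1)}$, which diverges because $\xi>jm/(j+1)$. On $\Omega$, form $r$ groups of $N\asymp N_*$ sites. We have
$$
NL\theta\lambda^{(1-3\epsilon)j}=n^{(j+2)\xi-j(m-a)-(1-a)-3\epsilon aj+o(1)},
$$
which diverges for small $\epsilon$ because $\xi>\kappa_j$. Lemma 2(ii) gives
$$
\mathbb P(\mathrm{err}_L=0)\le(3/4)^r+\mathbb P(\Omega^c)+o(1).
$$
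Let $n\to\infty$, and then let $\eta\to0$ and $r\to\infty$. If $L^2\theta\to\infty$, the same argument applies with $j=0$. ∎

**Lemma 1.** *Suppose $N_*\to\infty$. There is an event $\Omega\in\mathcal G$ with $\limsup\mathbb P(\Omega^c)\le\delta(\eta)$, where $\delta(\eta)\to0$ as $\eta\to0$, on which the following hold.*

*(a) $|A_1|=|A_2|=\lfloor\eta L\rfloor$, $\mu(A_1)=1/2+o(1)$ and $\|\mu\|_2^2\le C/L$.*

*(b) There are at least $cN_*$ sites.*

*(c) If $j\ge1$, then $|W_0|\ge cn$ and $\mu'$ has at least $cn$ atoms of mass at least $c/n$. This $c$ does not depend on $\epsilon$.*

**Proof.** The community proportions have positive limits. By (F4), $A_1$ and $A_2$ therefore have full size except with a probability that vanishes with $\eta$. Writing $\mu$ as normalized independent Gamma variables gives the rest of (a).

For (b), restart the continuous-time process from the forest on $\lfloor L/2\rfloor$ nodes. Put
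$$
t_0=\beta\log(3/2),\qquad t_2=\beta\log(3n/L),\qquad t_1=\max\{t_0,t_2-\log z\},
$$
where $z=c'\epsilon\sqrt{\lambda\log\lambda}$ with $c'$ small. By (F3), w.h.p. the population is below $L$ at time $t_0$ and above $n$ at time $t_2$.

Fix a node of $A$. With probability at least $c$, a line of first children $u_j,\dots,u_0$ descends from it by time $t_0$. If $j=0$, nothing more is needed. Otherwise, given this event, none of $u_1,\dots,u_j$ has a second child before $t_1$ with probability at least $e^{-\rho jt_1}\ge cN_*/L$.

The side trees then grow for time $t_2-t_1\le\log z$. Their roots start with rate $b+1$ in place of $b$, which changes only constants in (F1) and (F2). So at time $t_2$ the sum in (S1) has mean at most
$$
Cz^\gamma\sum_{h\ge0}2^h\Bigl(\frac b{\gamma-1}\Bigr)^h\le Cz^\gamma .
$$
The sum increases with time. For small $c'$, Markov's inequality shows that (S1) holds for all $i$ up to time $t_2$ with probability at least $1/2$. These events are independent for distinct nodes of $A$, so (b) follows from binomial concentration.

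For (c), the share of the attachment weight held by the families of $A$ is a martingale that starts below $C\eta$. At time $\lfloor n/2\rfloor$ these families thus have at most $C\eta n$ nodes on average. By (F4) and Markov's inequality, $|U|\ge cn$ with probability at least $1-C\eta-o(1)$.

Restart the process at that time. W.h.p. it reaches size $n$ between times $t_0$ and $1$. Each node of $U$ independently has, with probability at least $c$, a child born by $t_0$ that is childless at time $1$. Hence $|W_0|\ge cn$ w.h.p. The claim about $\mu'$ follows from its Gamma representation. ∎

**Lemma 2.** *Condition on $\mathcal G$ and suppose that $\Omega$ holds. Fix $o\in A_1$ and $r$ disjoint groups of $N$ sites, with $N\le\lambda^C$ if $j\ge1$. Put $\chi=1/(NL\theta\lambda^{(1-3\epsilon)j})$. The following hold uniformly over these choices and over estimators.*

*(i) If $r=N=1$ and $\chi=O(1)$, the site is missed with probability at least $c$.*

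*(ii) If $\chi\to0$, the probability that no site is missed is at most $(3/4)^r+o(1)$.*

**Proof.** Steps 1 and 2 are needed only when $j\ge1$.

*Step 1: a reservoir of nodes.* Let $\mathcal N(v)$ be the set of neighbors of $v$ in $U$. Let $P_0$ be the law of a random subset of $U$ that contains each node independently with probability $\theta$. A side-tree node has $\mathcal N(v)\sim P_0$. For $v\in W_0$, the set $\mathcal N(v)$ also contains the parent of $v$, so its law has density $\mu'(\mathcal N)/\theta$ with respect to $P_0$. All these sets are independent of one another and of the remaining edges.

Let $\mathcal D=\{\mathcal N:\mu'(\mathcal N)\ge c_0\theta\}$. For small $c_0$, Lemma 1(c) and a Chernoff bound give $P_0(\mathcal D^c)\le e^{-c\lambda}$. Retain each $v\in W_0$ with probability $c_0\theta/\mu'(\mathcal N(v))$ if $\mathcal N(v)\in\mathcal D$, and discard it otherwise. The retained set $W$ has size at least $cn$ w.h.p. We condition on such a set $W$. Its nodes then have $\mathcal N(v)\sim P_0(\cdot\mid\mathcal D)$.

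By (S1), the side trees of our sites have at most $\lambda^C$ nodes in total. We may condition their sets $\mathcal N(v)$ to lie in $\mathcal D$ too, at a total variation cost of $\lambda^Ce^{-c\lambda}=o(1)$. The edges touching $U$ now have a law that is invariant under permutations of the nodes of $W$ and the side trees. They remain independent of all other edges.

*Step 2: hiding the roots of the side trees.* By (S1), a side tree has depth at most $C\log\lambda$. Choose disjoint sets $W(k,i,h)\subset W$ of size $w_h=\lfloor c_1n/(h+1)^2\rfloor$, for $k\in[r]$, $i\in[j]$ and $0\le h\le C\log\lambda$.

For a site in group $k$, let $S^i_h$ be generation $h$ of $S^i$. The *pools* of $S^i$ are the sets $S^i_h\cup W(k,i,h)$ with $S^i_h\neq\emptyset$. Its *side graph* consists of all edges of $\boldsymbol G_n$ between consecutive pools. Embed $S^i$ uniformly at random in its side graph, sending each generation into its own pool, and let $\nu_i$ be the law of the image of $u_i$. In terms of names, $\nu_i$ is the posterior law of $\pi_{u_i}$ given the named pools and the named side graph. Thus Lemma 3 applies.

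Call $v\in S^i$ large if $d_v>\sqrt\lambda/\log^2\lambda$. By (S1), there are at most $(\log\lambda)^{3\gamma}$ large nodes, and every node has $(h(v)+2)d_v\le C\epsilon\sqrt{\lambda\log\lambda}$. We claim that, in Lemma 3, $s_v\le\lambda^\epsilon$ for large nodes and $s_v\le2$ for the others. If this holds for the children of $v$, then
$$
y_v\le C(h(v)+2)\lambda^{-1/2}\bigl\{2d_v+\lambda^\epsilon(\log\lambda)^{3\gamma}\bigr\}.
$$
This is at most $C\epsilon\sqrt{\log\lambda}+o(1)$, and it is $o(1)$ if $v$ is not large. The constant $C$ does not depend on $\epsilon$, so the claim follows by induction when $\epsilon$ is small.

Hence $\mathbb E\|\nu_i\|_2\le C\lambda^\epsilon/\sqrt n$. Call a site *good* if
$$
\|\nu_i\|_2^2\le\lambda^{3\epsilon}/n\qquad\text{for all }i\in[j]. \tag{S2}
$$
By Markov's inequality, each site is good with probability $1-o(1)$.

*Step 3: decoy paths.* Independently in each group, choose a site uniformly. Put $v_0=u_0$, and draw $v_i\sim\nu_i$ for $i\in[j]$ and $v_{j+1}\sim\mu$, all independently. Add the *decoy* path $v_0,\dots,v_{j+1}$ to the noise. Write $\mathbb Q$ for the resulting law.

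Under $\mathbb Q$, condition on the chosen sites, the sets of names in their pools, the names of all nodes outside these pools, and the named side graphs of the chosen sites. For each chosen site, the named true path $u_0,\dots,u_{j+1}$ and the named decoy are then independent and identically distributed. The $r$ pairs are independent.

Apart from these paths and the side graphs, the observed graph has three kinds of edges: edges touching $U$, other forest edges, and other noise edges. Those of the second kind avoid the pools. The laws of the first and third kinds are unchanged by permuting names within pools, by Step 1 and by symmetry respectively. All these named edges are therefore conditionally independent of the paths.

Consequently, given also the observed graph and the $r$ unordered pairs of paths, all $2^r$ choices of true paths are equally likely. The two paths of a pair end in different sets $A_1,A_2$ with probability $1/2+o(1)$, independently over pairs. When they do, exactly one of the two choices makes the site missed. Therefore
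$$
\mathbb Q(\text{no site is missed})\le(3/4)^r+o(1). \tag{S3}
$$

*Step 4: removing the decoys.* Let $Y$ be the union of $A$, the nodes $u_0$ and the pools of depth zero, over all our sites. Let $R$ be the noise on pairs inside $Y$. Every decoy lies inside $Y$, while no side graph uses such a pair. Condition on everything except $R$ and the decoys. Then $R$ is still an Erdős–Rényi graph, and the decoys are independent of $R$ and of one another.

Consider one decoy $D$, conditioned to start at a good site. The likelihood ratio of $R\cup D$ with respect to $R$ is $\mathbb E_D[\theta^{-(j+1)}\mathbf 1\{D\subset R\}]$. Its second moment is $\mathbb E\,\theta^{-|D\cap D'|}$, where $D'$ is an independent copy and $|\cdot|$ counts edges.

Different positions along a decoy take values in disjoint sets. So $D$ and $D'$ share an edge only if they agree at two consecutive positions. If the group has $N'$ good sites, they agree at position $0$ with probability $1/N'$. Given their sites, the other agreements are independent. By (S2) and Cauchy–Schwarz, each interior agreement has probability at most $\lambda^{3\epsilon}/n$. The last has probability at most $C/L$.

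Bound $\theta^{-|D\cap D'|}$ by the sum of $\theta^{-|J|}$ over all sets $J$ of shared edge positions. If $J$ is a nonempty proper subset of the $j+1$ positions, it touches at least $|J|$ interior nodes. Its expected contribution is then at most $(C\lambda^{3\epsilon-1})^{|J|}=o(1)$. Adding the empty set and the full path gives
$$
\mathbb E\,\theta^{-|D\cap D'|}\le1+o(1)+\frac{C}{N'L\theta\lambda^{(1-3\epsilon)j}}. \tag{S4}
$$

In case (ii), $N'/N\to1$ in probability, so each decoy changes the law of $R$ by $o_p(1)$ in total variation. Adding the decoys one at a time transfers (S3) to the original law.

In case (i), (S3) shows that the site is both good and missed with $\mathbb Q$-probability at least $1/4-o(1)$. By (S4) and Cauchy–Schwarz, this probability is at most $C\,\mathbb P(\text{missed})^{1/2}$. ∎

**Lemma 3.** *Let $S$ be a finite rooted tree with generations $S_0,S_1,\dots$. Let $P_0,P_1,\dots$ be disjoint sets with $|P_h|=|S_h|+w_h$ and $w_h\ge1$. Let $\phi$ be a uniformly random injection with $\phi(S_h)\subset P_h$. We observe the union of the edges of $\phi(S)$ and independent noise edges of probability $\theta$ between consecutive sets. For $v\in S_h$ define, from the leaves upward,*
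$$
y_v=\frac1{\sqrt{\theta w_{h+1}}}\sum_{x\text{ child of }v}s_x,\qquad s_v=\sqrt2\,e^{y_v^2},
$$
*with $y_v=0$ at leaves. Then the posterior law $\nu$ of the image of the root satisfies $\mathbb E\|\nu\|_2\le s_{\mathrm{root}}/\sqrt{w_0}$.*

**Proof.** Call the edges between $P_h$ and $P_{h+1}$ level $h$. For $B\subset S_h$, let $\nu_B$ be the law of $\phi|_B$ given $\phi|_{S_h\setminus B}$ and all levels from $h$ on. We show by backward induction on $h$ that
$$
\mathbb E\|\nu_B\|_2\le\prod_{v\in B}\frac{s_v}{\sqrt{w_h}} .
$$
In the last generation, $\nu_B$ is uniform on at least $w_h^{|B|}$ injections, so the bound holds. For the induction step we use that, by convexity, further conditioning can only increase the expected norm of a posterior.

Let $D$ be the set of children of $B$. Let $\mathcal K$ be generated by $\phi$ on $(S_h\setminus B)\cup(S_{h+1}\setminus D)$, all levels from $h+1$ on, and the level-$h$ edges at $\phi(S_h\setminus B)$. Let $X$ be the rest of level $h$. Given $\mathcal K$, the map $\phi|_B$ is uniform on a set $\mathcal I$ of at least $w_h^{|B|}$ injections. It is independent of $\phi|_D$, whose conditional law we call $\zeta$.

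Let $\mathbb E_0$ denote expectation when $X$ is pure noise, and let $\Lambda_f(X)$ be the likelihood ratio given $\phi|_B=f$. The posterior given $\mathcal K$ and $X$ is $\nu'(f)=\Lambda_f/\sum_{f'}\Lambda_{f'}$, and $X$ has density $|\mathcal I|^{-1}\sum_f\Lambda_f$. The normalizing sums cancel, so
$$
\mathbb E[\|\nu'\|_2\mid\mathcal K]=\frac1{|\mathcal I|}\,\mathbb E_0\Bigl(\sum_f\Lambda_f^2\Bigr)^{1/2}\le w_h^{-|B|/2}\max_f\,(\mathbb E_0\Lambda_f^2)^{1/2}.
$$

Let $\psi,\psi'$ be independent samples from $\zeta$. Then $\mathbb E_0\Lambda_f^2=\mathbb E\,\theta^{-O}$, where $O$ counts pairs $(x,x')\in D^2$ with the same parent and $\psi(x)=\psi'(x')$. Expand $\theta^{-O}\le(1+\theta^{-1})^O$ over subsets of these pairs. Such a subset is a parent-preserving bijection between two sets $D_1,D_2\subset D$. By Cauchy–Schwarz, it occurs with probability at most $\|\zeta_{D_1}\|_2\|\zeta_{D_2}\|_2$, where subscripts denote marginals.

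Say that $D_1$ has profile $\boldsymbol k=(k_v)_{v\in B}$ if it contains $k_v$ children of each $v$. There are $\boldsymbol k!=\prod_vk_v!$ parent-preserving bijections between two sets with this profile. Hence
$$
\mathbb E_0\Lambda_f^2\le\sum_{\boldsymbol k}\boldsymbol k!\,\theta^{-\sum_v k_v}\Bigl(\sum_{D_1\text{ of profile }\boldsymbol k}\|\zeta_{D_1}\|_2\Bigr)^2 .
$$

Up to variables independent of everything from generation $h+1$ on, $\mathcal K$ contains less information than the conditioning that defines $\nu_{D_1}$. So $\mathbb E\|\zeta_{D_1}\|_2\le\mathbb E\|\nu_{D_1}\|_2$. Take square roots term by term, take expectations, and apply the induction hypothesis. This gives
$$
w_h^{|B|/2}\,\mathbb E\|\nu_B\|_2\le\sum_{D_1\subset D}\sqrt{\boldsymbol k(D_1)!}\prod_{x\in D_1}\frac{s_x}{\sqrt{\theta w_{h+1}}}\le\prod_{v\in B}\sum_{k\ge0}\frac{y_v^k}{\sqrt{k!}} .
$$
Finally, Cauchy–Schwarz gives
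$$
\sum_k\frac{y^k}{\sqrt{k!}}\le\Bigl(\sum_k2^{-k}\Bigr)^{1/2}\Bigl(\sum_k\frac{(2y^2)^k}{k!}\Bigr)^{1/2}=\sqrt2\,e^{y^2}.\qquad∎
$$

## S2 Proofs for Section 4

### S2.1 Useful intermediate results

Run $K$ independent continuous-time trees forever, and let $\mathcal F$ be the $\sigma$-field they generate. We obtain $\boldsymbol F_n$ by stopping each tree at its community size. Let $t_v$ be the birth time of $v$.

Let $\mathcal E$ be the event that, in every tree and for every $i$, the $i$-th node is born within $M$ of time $\beta\log i$. By (F3), $\mathbb P(\mathcal E)\to1$ as $M\to\infty$. It therefore suffices to argue on $\mathcal E$ for fixed $M$, and constants may depend on $M$. Put
$$
t_-=\beta\log(n/H)-M,\qquad t_+=\beta\log n+M,\qquad t_L=\beta\log L+M .
$$
On $\mathcal E$, all trees stop in $[t_-,t_+]$, and all nodes of $V^L$ are born by $t_L$. Since $L=o(n)$, we have $t_L\le t_-$ for large $n$. Let $d_v^\pm$ be the degree of $v$ at time $t_\pm$, and define
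$$
z_u=n^\beta e^{-t_u},\qquad
\Phi_u=\prod_{v\prec u}\Bigl\{1+\Bigl(\frac{z_u}{d_v^-}\Bigr)^q\Bigr\},\qquad
X_u(y)=\sum_{v\in\mathrm{fam}(u)}\frac{d_v^+}{y}\mathbf 1\{d_v^+\ge y\}.
$$
Here $q\in[1,\rho)$ will be chosen later, and the sum runs over nodes born by $t_+$. Let $X(y)$ be the same sum over all nodes. Also put $y_0=(n/L_*)^\beta$, so that $y_0^\rho\ge\lambda$ and $y_0\ge\sqrt{\lambda\log\lambda}$.

We work on the event of Lemma 6, with labels permuted so that the anchors are correct. In both algorithms, each node $u$ receives its label along a *labelling path* from an anchor, and every node on that path has label $\hat\ell(u)$.

Call $u$ a *first error* if it is mislabelled and none of its ancestors is. Every mislabelled node lies in the family of a first error. A first error $u$ is not a founder, and its labelling path starts in another tree and avoids the parent of $u$. Hence every edge of that path between $\mathrm{fam}(u)$ and its complement lies outside $\boldsymbol F_n$.

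### S2.2 Proof of Theorem 2

We have $\Delta/\Delta_0=n^{\beta(m-\xi)+o(1)}$, and $z_u\ge2\Delta$ whenever $t_u\le t_L$. Since $\theta\to0$, Bernstein's inequality shows that w.h.p.
$$
\tfrac12\max\{d_v,\Delta_0\}\le\hat d_v\le2\max\{d_v,\Delta_0\}\qquad\text{for all }v. \tag{S5}
$$
By Lemma 4 and Markov's inequality, w.h.p. also
$$
\max_{t_u\le t_L}\Phi_u\le n,\qquad X(\Delta/x)\le n(x/\Delta)^\rho\log^2n=n^{o(1)}Lx^\rho \tag{S6}
$$
for all powers of two $x\in[1,2\Delta]$. Call $v$ *light* if $d_v\le\Delta_0$, and *heavy* otherwise. Anchors are heavy by (S5), because $\tau/\Delta_0$ grows polynomially.

*Step 1: a first error requires a short bridge.* Let $u$ be a first error born by $t_L$. By (S5), the path to $u$ from its founder costs at most $\Phi_u^{1/q}$. So does its labelling path.

Walk along the labelling path from $u$, listing $u$ and the heavy nodes. The list starts inside $\mathrm{fam}(u)$ and ends outside it. It therefore has consecutive entries $v\in\mathrm{fam}(u)$ and $v'\notin\mathrm{fam}(u)$. They are joined by a path that has $j\ge0$ interior nodes, all light, and contains an edge outside $\boldsymbol F_n$. Call such a path a *$j$-bridge*.

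Let $x'\ge1$ be the least power of two with $d_{v'}\ge\Delta/x'$. Define $x$ from $v$ in the same way, except that $x=1$ if $v=u$. Comparing costs by (S5) gives
$$
\Pi:=xx'\Bigl(\frac{\Delta}{2\Delta_0}\Bigr)^j\le16\,\Phi_u^{1/q}\le16n . \tag{S7}
$$
Thus $j$ is bounded by a constant independent of $q$, and there are $O(\log^2n)$ possible types $(j,x,x')$.

*Step 2: counting bridges.* Put $w(v)=\max\{1,d_v^+/\Delta\}$. Given $\mathcal F$, the expected number of $j$-bridges between $v$ and $v'$ is at most
$$
(j+1)\,\theta\,(\Delta+\lambda)^jw(v)w(v').
$$
To see this, choose the position of one non-forest edge, which contributes $\theta$, and grow the path toward it from both ends. A step from a node of forest degree $d$ contributes at most $d+\lambda$. There are $j$ steps. At most one leaves $v$, at most one leaves $v'$, and the rest leave light nodes.

Sum over $v$ and $v'$ and use (S6). A bridge of the given type exists at $u$ with conditional probability at most
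$$
\min\bigl\{1,\ n^{o(1)}\theta(\Delta+\lambda)^jL\,x'^\rho\,[w(u)+X_u(\Delta/x)]\bigr\}.
$$
For $t_u=t$, (F1) and Lemma 4(a) bound the mean of the square bracket by $C(z_ux/\Delta)^\rho=n^{o(1)}Le^{-\rho t}x^\rho$. The indicator of (S7) is at most $C\Phi_u\Pi^{-q}$, and $\Pi^{-q}\le Cn^{\rho-q}\Pi^{-\rho}$. By Lemma 4(b) and Jensen's inequality, the expected number of first errors of this type, on the events above, is at most
$$
n^{\rho-q+o(1)}\Pi^{-\rho}\int_0^{t_L}\min\bigl\{e^{\rho t},\ \theta(\Delta+\lambda)^jL^2(xx')^\rho\bigr\}\,dt\le n^{\psi_j+\rho-q+o(1)},
$$
where
$$
\psi_j=\xi-j(m-\xi)+\min\bigl\{0,\ \xi+a-1+j\max\{a,\beta(1-\xi)\}\bigr\}.
$$

*Step 3: every $\psi_j$ is negative.* Since $\xi<\kappa_0$, we have $2\xi+a-1<0$. This settles $j=0$. For $j\ge1$ there are three cases.

- If $\beta(1-\xi)\le a$, then $\psi_j<0$ is exactly the condition $\xi<\kappa_j$.
- If $\alpha\le0$, then $m\ge1-a$, so $\psi_j\le2\xi-m<0$.
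- If $\alpha>0$ and $\beta(1-\xi)>a$, then $m-\xi>(1-\xi)/2>\beta(1-\xi)$. Hence $\psi_j\le2\xi+a-1<0$.

Only finitely many $j$ occur. Choosing $q$ close to $\rho$ and summing over types shows that w.h.p. no first error is born by $t_L$. ∎

### S2.3 Proof of Corollary 1

We have $n^g/\Delta_0\to\infty$, so by (S5) the nodes in question have $d_v\ge n^g/2$. On $\mathcal E$, nodes outside $V^L$ are born after time $\beta\log L-M$. By (F1) and (F2), for $p>\rho$, the expected number of nodes born after that time with $d_v^+\ge n^g/2$ is at most
$$
C_p\int_{\beta\log L-M}^\infty e^{\rho t}(n^{\beta-g}e^{-t})^p\,dt\le C_pL\,n^{-p\{g-\beta(1-\xi)\}} .
$$
This tends to zero for large $p$. So w.h.p. all the nodes in question lie in $V^L$. ∎

### S2.4 Proof of Theorem 3

Take $q=1$. Apply Lemma 4(a) and Markov's inequality at $y=2^iy_0$ for $i\ge0$, and use that $X$ is nonincreasing. With probability at least $1-C/M'$,
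$$
X(y/2)\le M'ny^{-\rho}(y/y_0)^{1/2}\qquad\text{for all }y\ge y_0. \tag{S8}
$$
We fix $M'$ and work on this event too.

Let $u$ be a first error. Until $u$ is labelled, its parent is unprocessed. The oldest unprocessed ancestor of $u$ is then labelled, because it is a founder or its own parent has been processed. Hence every node before $u$ on the labelling path has $\deg$ at least $\min_{v\prec u}\deg(v)$. For any $y$, one of the following must therefore occur.

- Some $v\prec u$ has $\deg(v)<\lambda+y$.
- A non-forest edge joins some $v\in\mathrm{fam}(u)$ to a node $v'$ with $\deg(v')\ge\lambda+y$, where $v=u$ or $\deg(v)\ge\lambda+y$.

Put $\omega=\omega(t_u)=z_u/y_0$. For $t_u\le t_L$ we have $\omega\ge c(L_*/L)^\beta\to\infty$. Choose $y=y_0\omega^{7/8}$. By Lemma 5(a), the first event has conditional probability at most
$$
20y\sum_{v\prec u}\frac1{d_v^-}\le20\,\omega^{-1/8}\Phi_u .
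$$
Let $Z_u(t)$ be the size of $\mathrm{fam}(u)$ at time $t$. By Lemma 5(b), (S8) and $n\theta\le y_0^\rho$, the second event has conditional probability at most $\min\{1,\Xi_u\}$, where
$$
\Xi_u=C\omega^{1/2-7\rho/8}\bigl\{1+X_u(y/2)+y^{-2\rho}Z_u(t_+)\bigr\}.
$$
For $t_u=t$, Lemma 4(a) and (F3) give
$$
\mathbb E\,\Xi_u\le C\omega^{1/2-3\rho/4}\le C\omega^{-1/4},\qquad \mathbb E Z_u(t_L)^2\le Ce^{2\rho(t_L-t)}.
$$
By Cauchy–Schwarz, $\mathbb E[Z_u(t_L)\min\{1,\Xi_u\}]\le Ce^{\rho(t_L-t)}\omega^{-1/8}$.

A first error $u$ accounts for at most $Z_u(t_L)$ errors in $V^L$. By Lemma 4(b), the expected number of errors on the events above is at most
$$
C\int_0^{t_L}e^{\rho t}e^{\rho(t_L-t)}\omega(t)^{-1/8}\,dt\le CL(L/L_*)^{\beta/8}=o(L).
$$
Since $\mathrm{err}_L\le KL$, letting $M'$ and then $M$ tend to infinity completes the proof. ∎

### S2.5 Proof of Corollary 2

Impossibility follows from Theorem 1, applied along a subsequence if necessary. Conversely, given the labels and the ordering, the RC-PF model is a PF model. Its community proportions have positive limits, so Assumption 1 holds with probability arbitrarily close to one for large $H$. The algorithms do not use $H$, and the bounds above are uniform under Assumption 1. Theorems 2 and 3 therefore apply. ∎

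### S2.6 Technical Lemmas

**Lemma 4.** *(a) For $y>0$, we have $\mathbb E[X_u(y)\mid t_u]\le C(z_u/y)^\rho$ and $\mathbb EX(y)\le Cny^{-\rho}$.*

*(b) For $1\le q<\rho$ and any nonnegative function $f$,*
$$
\mathbb E\sum_{u:\,0<t_u\le t_L}\Phi_u\,f(t_u,\mathrm{fam}(u))\le C_q\int_0^{t_L}e^{\rho t}\,\mathbb Ef(t,\mathrm{fam}_t)\,dt,
$$
*where $\mathrm{fam}_t$ is a fresh family started at time $t$.*

**Proof.** (a) By (F1), a node of age $s$ contributes on average at most $C\min\{x,x^{\rho+1}\}$, where $x=e^s/y$. By (F2) and a change of variables, a family of age $s'$ contributes at most
$$
C(e^{s'}/y)^\rho\Bigl(1+\int_0^\infty x^{-\rho-1}\min\{x,x^{\rho+1}\}\,dx\Bigr).
$$
The integral is finite because $\rho>1$. Take $s'=t_+-t_u$. For $X(y)$, sum over the founders.

(b) We sum over lines of descent $v_0,\dots,v_k=u$ from a founder, born at times $0=s_0<\dots<s_k=t$, using the Mecke formula for Poisson processes. Such a line has intensity $\prod_{i<k}\Gamma_{v_i}e^{s_{i+1}-s_i}$. The other children of each $v_i$ keep their original law, and $u$ starts a fresh family. An ancestor born at time $s$ thus has
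$$
d^-=2+\mathrm{Poisson}\bigl(\Gamma(e^{t_--s}-1)\bigr).
$$
We have $\mathbb E(1+\mathrm{Poisson}(x))^{-q}\le C(1+x)^{-q}$ and $1+\Gamma(e^x-1)\ge\min\{1,\Gamma\}e^x$. Also $\mathbb E\,\Gamma^{1-q}<\infty$, because $q<b+1$. Hence
$$
\mathbb E\bigl[\Gamma\{1+(z_u/d^-)^q\}\bigr]\le\varphi(s):=b+Ce^{-q(t-s)}.
$$
Integrating over $s_1,\dots,s_{k-1}$ and summing over $k$ and the founders gives at most
$$
2Ke^t\varphi(0)\exp\Bigl(\int_0^t\varphi(s)\,ds\Bigr)\le Ce^{\rho t}.\qquad∎
$$

**Lemma 5.** *Let $\theta\le1/2$ and $y\ge C_*y_0$, for a sufficiently large constant $C_*$. Given $\mathcal F$, the following hold.*

*(a) $\mathbb P(\deg(v)<\lambda+y)\le20y/d_v$.*

*(b) $\mathbb P(\deg(v)\ge\lambda+y-1)\le I_v:=\mathbf 1\{d_v\ge y/2\}+Cy^{-2\rho}$. If $vv'$ is not a forest edge, the probability that it is a noise edge and $\deg(v')\ge\lambda+y$ is at most $\theta I_{v'}$. If we also require $\deg(v)\ge\lambda+y$, it is at most $\theta I_vI_{v'}$.*

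**Proof.** We have $\deg(v)=d_v+\mathrm{Bin}(n-1-d_v,\theta)$. In (a) we may assume $d_v\ge20y$. The mean of $\deg(v)$ then exceeds $\lambda+y$ by at least $d_v/4$. Chebyshev's inequality and $y^2\ge\lambda$ give the bound $16\lambda/d_v^2\le y/d_v$.

In (b), suppose $d_v<y/2$. Bernstein's inequality gives the bound $\exp\{-cy^2/(\lambda+y)\}$. For $y\le\lambda$ this is at most $\lambda^{-cC_*^2}$, and for $y>\lambda$ it is at most $e^{-cy}$. Both are $O(y^{-2\rho})$. The last two claims follow because the pair $vv'$, the other pairs at $v$, and the other pairs at $v'$ carry independent noise. ∎

**Lemma 6.** *Suppose that Assumption 1 holds and $L_*\to\infty$. Then w.h.p. each component selected by Algorithm 1 lies in a single tree and contains its founders. This remains true for any data-dependent threshold in $[\lambda+\tau/2,\lambda+2\tau]$.*

**Proof.** We have $\tau/y_0\to\infty$ and $\tau=o(n^\beta)$. By Lemmas 4(a) and 5(b), the conditional expected number of non-forest edges among nodes with $\deg\ge\lambda+\tau/2$ is at most
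$$
\theta\{X(\tau/4)+Cn\tau^{-2\rho}\}^2=O_p(\theta L_*^{2/3}).
$$
This is $o_p(1)$ because $\theta\le1/L_*$. So w.h.p. every component lies in one tree.

Fix $\varepsilon>0$. For each fixed node, $n^{-\beta}d_v^-$ has a positive limit by (F1). By Lemma 5(a), we can choose $\eta>0$ so that all founders have $\deg\ge\lambda+\eta n^\beta$ with probability at least $1-\varepsilon-o(1)$.

By Lemma 5(b), (F1) and (F2), the expected number of nodes born after time $t$ with $\deg\ge\lambda+\eta n^\beta$ is at most
$$
o(1)+C\int_t^\infty e^{\rho s}(e^{-s}/\eta)^{\rho+1}\,ds .
$$
Fix $t$ so that the second term is below $\varepsilon$.

The nodes born by time $t$ are finitely many and form one connected set in each tree. By Lemma 5(a), w.h.p. they all have $\deg\ge\lambda+2\tau$. So, with probability at least $1-2\varepsilon-o(1)$, the $K$ components containing them are exactly the components whose maximum degree reaches $\lambda+\eta n^\beta$. These are the components that the algorithm selects. Since $\varepsilon$ is arbitrary, the lemma follows. ∎
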